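# Weisfeiler and Leman Always Return: No Exact Simulation of One-Way Message Passing by Local Transformations to Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph transformations can make the Weisfeiler-Leman test (WL) at least as expressive as many stronger message passing algorithms. We show that, for local transformations, "at least as" cannot in general be improved to "exactly as". A local transformation outputs an undirected graph. Its vertices are named by bounded tuples of input vertices with one of finitely many tags, and its labels and edges are decided from neighbourhoods of bounded radius. We prove that no such transformation makes WL equally expressive as DSS-WL under the policy that selects the graph and its induced cycles of length at most $k$, for any $k\ge5$. The same holds for colour refinement that follows directed edges in one direction only. At any fixed radius, matching $t$ iterations of that algorithm exactly takes tuples of length $\Theta(t)$. We also show that subgraph bag encoding, which was claimed to be at least as expressive as DSS-WL for every policy, fails on a pair of nine-vertex graphs, and we repair it.

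**Keywords:** Graph Neural Networks · Weisfeiler Leman · Graph Transformations · Lower Bounds.

## 1 Introduction

Many graph neural networks (GNNs) pass messages between cells, subgraphs, or tuples. Jogl, Thiessen, and Gärtner [9] replace three such methods by a graph transformation followed by the Weisfeiler-Leman test (WL) or a standard GNN. They treat cellular WL (CWL) [2], DSS-WL [1], and δ-k-WL [14], and they conjecture that the same is possible whenever messages travel along paths fixed in advance.

Their theorems say that the replacement is *at least as* expressive as the original. It may distinguish more graphs, and then it is a different model. Upper bounds on the original no longer apply to it. Its capacity may also grow, since the VC dimension of GNNs is governed by the number of graphs that they distinguish [13]. We therefore ask whether some other transformation gives *exactly* the original expressiveness.

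As observed in [9], an unrestricted transformation can run the algorithm and write the answer on a single vertex. We exclude this by requiring transformations to be *local*. A local transformation can still create $n^D$ vertices for any constant $D$, connect distant parts of the graph, count substructures, and insert gadgets that hide information from WL.

The obstacle to exactness is the direction of messages. DSS-WL collects vertex colours into subgraph colours and never sends them back, whereas an undirected edge carries messages both ways. We prove that no local construction can fully suppress the returning messages.

**Contributions.** Our main tool is a reciprocity theorem (Section 4). For every local transformation it gives a family of graphs on which WL cannot carry information from one end to the other without also reacting to information that travels back. It follows that no local transformation makes WL equally expressive as DSS-WL with a policy based on induced cycles (Section 5). For this policy we also refute Theorem 2 of [9], repair its encoding, and show that the theorem does hold for the ego-networks used in the experiments of [9]. In Section 6 we prove the impossibility for one-way message passing on directed graphs, with a bound on the tuple length that is tight up to a constant factor at fixed radius. Thus the conjecture of [9] fails if it is read as asking for equal expressiveness through local transformations to undirected graphs.

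## 2 Related Work

We first discuss simulation results. Replacing improved message passing by a transformation was proposed by Jogl et al. [9] and Veličković [18]. The closest later work is the theory of strong and weak simulation [10], which covers many architectures. Both notions require that no expressiveness is lost, and neither forbids a gain. Kunisky and Sawczuk [11] bound the gain for specific operations, such as line graphs, in terms of the WL hierarchy. To our knowledge, no earlier result rules out exact simulation for all local transformations.

A second line of work compares fixed architectures. Rossi et al. [15] show that using both directions of directed edges is more expressive than using one. Zhang et al. [19] show that the choice of pooling affects the expressiveness of subgraph GNNs. Such results can show that one encoding distinguishes too much, but they do not exclude a better encoding.

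There is a reason to expect one. Grohe [7] constructed *one-way switches*, undirected gadgets through which WL propagates the split of a pair of vertices in one direction only (see also [12]). These gadgets act on prescribed pairs of vertices. Our results show that no local gadget can do the corresponding job for message passing on all graphs.

Our proof uses several known ideas: the description of WL by tree homomorphism counts [5, 6], moving a twist to an unobserved part of a graph [4], and reverse-mode differentiation [3]. Our notion of locality is modelled on Hanf locality [8].

## 3 Background

Algorithm $A$ is *at least as expressive* as $B$ if it distinguishes all pairs of graphs that $B$ distinguishes. If the converse also holds, they are *equally expressive*. WL runs on undirected graphs, which may have vertex and edge labels. A colouring is *stable* if it refines the labels and the colour of a vertex determines the multiset of colours of its neighbours, for each edge label. WL computes the coarsest stable colouring of the disjoint union of two graphs and compares their colour histograms. We write $T$+WL for WL applied after a transformation $T$, and $[s]=\{1,\dots,s\}$.

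Fix a *width* $D\ge1$, a *radius* $r\ge0$, and a finite set of *tags*. An *address* in a graph $G$ is a tag followed by at most $D$ vertices, its *entries*. The *view* of an address, or of a pair of addresses, consists of the tags, the lengths, and the isomorphism type of the subgraph induced by all vertices within distance $r$ of the entries, with the entries marked in order. The *census* of $G$ is the multiset of isomorphism types of its rooted balls of radius $r$. For directed inputs, distances ignore directions and isomorphisms preserve them.

**Definition 1 (Local Transformation).** *A transformation $T$ with undirected outputs is $(D,r)$-local if, for some finite set of tags, the following holds. Each address in $G$ names at most one vertex of $T(G)$, and each vertex of $T(G)$ has a name. Moreover, among all inputs with the same census:*

1. *the view of an address determines whether it names a vertex, the label of that vertex, and its number of names;*
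2. *the view of a pair of addresses determines whether the named vertices are equal, whether they are adjacent, and the label of the edge.*

*We call $T$ local if it is $(D,r)$-local for some $D$ and $r$.*

These dependencies need not be computable, and they may change with the census. Cellular ring encoding [9] with rings of length at most $k$ is $(k,0)$-local, since a cell is named by any listing of its vertices. The δ-k graph transformation is $(k+1,0)$-local. Subgraph bag encoding with ego-networks of radius $q$ is $(2,q)$-local. Adding virtual nodes or counts of fixed connected patterns is local too.

Two of the three algorithms treated in [9] have exact local transformations: δ-k-WL, and CWL with rings of bounded length. These facts are essentially known, and we recall the arguments in Appendix C.

## 4 Reciprocity

We build graphs from parallel lanes, each of which stores one number at either end. We then compare two abilities: telling which numbers belong to the same lane, and telling whether two lanes have been mixed.

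### 4.1 Lane Graphs

Fix positive integers $h,L,s,N$ with $s$ even, and four rooted graphs $X_+,X_-,Y_+,Y_-$, called *terminals*. A *wire* is a path with $L$ edges whose inner vertices are new. We call $(a,b)\in\mathbb Z^s\times\mathbb Z^s$ *admissible* if $\sum_i a_i=\sum_i b_i=0$ and $|a_i|,|b_i|\le N/2$ for all $i$.

**Definition 2 (Lane Graph).** *For admissible $(a,b)$, the graph $G(a,b)$ is the disjoint union of $s$ lanes. Lane $i$ has junction vertices $u_{0,i},\dots,u_{h,i}$ and the following wires.*

1. *For each $j\in[h]$, there are $2N$ wires between $u_{j-1,i}$ and $u_{j,i}$. They belong to layer $j$.*
2. *For each sign, there are $N\pm a_i$ copies of $X_\pm$, each with a wire from its root to $u_{0,i}$.*
3. *For each sign, there are $N\pm b_i$ copies of $Y_\pm$, each with a wire from its root to $u_{h,i}$.*

*For $0\le x\le2N$, the graph $G_{j,x}(a,b)$ is obtained by mixing lanes 1 and 2 in layer $j$: we let $x$ wires from $u_{j-1,1}$ end at $u_{j,2}$, and $x$ wires from $u_{j-1,2}$ end at $u_{j,1}$.*

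In the directed version, all wires point from the $Y$-end towards the $X$-end. Let $\varepsilon=(1,\dots,1,-1,\dots,-1)$ have $s/2$ entries of each sign. The graphs $G(\varepsilon,\varepsilon)$ and $G(\varepsilon,-\varepsilon)$ have the same lane ends and differ only in how these are paired.

### 4.2 Graph Transformations

If $b_1=b_2$, lanes 1 and 2 send identical messages from the $Y$-end. An algorithm that only moves information from $Y$ to $X$ cannot notice that they have been mixed, although it can see the pairing. WL after a local transformation cannot behave in this way.

**Theorem 1 (Reciprocity).** *Let $T$ be $(D,r)$-local, let $h=2D+1$ and $L\ge2r+2$, and fix any terminals. In both the undirected and the directed version, there are an even $s$ and an $N\ge4$ for which at least one of the following holds.*

*(i) $T$+WL distinguishes $G(a,b)$ from $G_{j,x}(a,b)$ for some $j$, some $x$, and some admissible $(a,b)$ with $b_1=b_2$.*

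*(ii) $T$+WL does not distinguish $G(\varepsilon,\varepsilon)$ from $G(\varepsilon,-\varepsilon)$.*

*Proof Sketch.* (Full proof in Appendix A.) Assume that (i) fails. We describe the colours of the output by polynomials in $a$, $b$, and $x$. For $b_1=b_2$ they take few values as $x$ varies, so they do not depend on $x$. Any pair of addresses misses some layer. Mixing that layer completely shows that lanes 1 and 2 can be exchanged beyond it without changing any colour.

We now increase $b_1$ and decrease $b_2$. Since the output is undirected, the derivative of any WL statistic can be expressed through the unperturbed colours, and the exchange symmetry makes it vanish. With sufficiently many lanes, this forces every statistic of bounded degree to ignore the pairing. Such statistics suffice to compare the two graphs in (ii), because these graphs are highly symmetric. □

## 5 Subgraph Bags

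We apply Theorem 1 to DSS-WL, where the one-way step is the readout of subgraphs.

### 5.1 Equivariant Subgraph Aggregation Networks

A *policy* $\pi$ assigns a bag of subgraphs to each graph $G$. DSS-WL [1] colours the pairs $(v,S)$ with $S\in\pi(G)$ and $v\in V(S)$. It starts from the vertex labels and updates

$$c^{t+1}_{v,S}=\mathrm{HASH}\big(c^t_{v,S},\ \{\!\{c^t_{w,S}\mid w\in\mathcal N_S(v)\}\!\},\ C^t_v,\ \{\!\{C^t_w\mid w\in\mathcal N_G(v)\}\!\}\big),$$

where $C^t_v$ is the multiset of colours of $v$ over all subgraphs that contain it. The colour of a subgraph is the multiset of its vertex colours. Two graphs are distinguished if their multisets of subgraph colours differ in some iteration.

The *ring policy* $\pi_k$ selects $G$ itself and all induced cycles of length at most $k$. Including $G$ is the augmentation of [1]. The cycles are those lifted in [2, 9], and cycles also serve as subgraphs in [17].

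The *cone* over a graph adds an *apex* adjacent to all old vertices, which form the *rim*. In this section, $X_+$ is the cone over $C_3\sqcup C_5$ and $X_-$ is the cone over $C_4\sqcup C_4$. Both are rooted at the apex.

### 5.2 Subgraph Bag Encoding

Subgraph bag encoding (SBE) [9] takes disjoint copies of $G$ and of the subgraphs in the bag. For each $v\in V(G)$, it adds a separator vertex adjacent to all copies of $v$. Labels distinguish the three kinds of vertices. Theorem 2 of [9] states that SBE+WL is at least as expressive as DSS-WL for every policy.

**Proposition 1.** *For the policy $\pi_k$ with $k\ge5$, DSS-WL distinguishes $X_+$ from $X_-$, but SBE+WL does not.*

*Proof.* Only the bag of $X_+$ contains a subgraph on five vertices, so DSS-WL distinguishes the graphs.

Both graphs have eight rim vertices and eight triangles through the apex. Each rim vertex has two rim neighbours, and it lies in two of these triangles and in one rim cycle. There are no other induced cycles. Colour each vertex of the encodings by its label and by whether it comes from the apex or the rim. For a copy in a subgraph, also record whether the subgraph is the whole graph, an apex triangle, or a rim cycle. This colouring is stable and has the same histogram in both encodings. □

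The induction in [9, Appendix B] correctly shows that the stable WL colour of the copy of $v$ in $S$ determines every $c^t_{v,S}$. What can be lost is the grouping of these colours into subgraphs. To restore it, add for each $S$ a vertex with a new label, adjacent to the whole copy of $S$. The WL colouring of the old vertices can only become finer, and the colour of the new vertex determines the colour of $S$. So this *repaired SBE* with WL is at least as expressive as DSS-WL for every policy.

The policy used in the experiments of [9] needs no repair, as we prove in Appendix B.

**Proposition 2.** *For the policy that selects the ego-network of radius $q$ of each vertex, SBE+WL is at least as expressive as DSS-WL.*

### 5.3 Arbitrary Local Transformations

For the ring policy, SBE misses a pair, while the repaired SBE sends subgraph colours back to the vertices. No local transformation avoids both kinds of error.

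**Theorem 2.** *Let $k\ge5$. There is no local transformation $T$ such that $T$+WL is equally expressive as DSS-WL with the policy $\pi_k$, even on unlabelled undirected graphs.*

*Proof Sketch.* (Full proof in Appendix B.) We use the two cones as the $X$-terminals. Vertex colours cannot tell them apart, so no information about $a$ enters the lanes. Hence DSS-WL ignores mixing when $b_1=b_2$. In the other direction, $b_i$ reaches every cone of lane $i$, and the readout counts the pentagons that receive each value. This reveals the pairing. Both alternatives of Theorem 1 therefore contradict equal expressiveness. □

In particular, every local transformation that makes WL at least as expressive as this algorithm makes it strictly more expressive.

## 6 One-Way Message Passing

The same obstacle appears in the simplest model with fixed message paths. On a directed graph, *one-way WL* updates

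$$c^{t+1}_v=\mathrm{HASH}\big(c^t_v,\{\!\{c^t_w\mid w\to v\}\!\}\big)$$

and compares colour histograms. It corresponds to a GNN that aggregates over incoming edges.

**Theorem 3.** *Let $T$ be $(D,r)$-local, and suppose that one-way WL is at least as expressive as $T$+WL. Then $T$+WL fails on a pair of unlabelled directed acyclic graphs that one-way WL distinguishes within*

$$\ell=(2D+3)(2r+2)+2$$

*iterations. Conversely, for each $t$ there is a $(t+1,0)$-local transformation $T_t$ such that $T_t$+WL is equally expressive as $t$ iterations of one-way WL.*

*Proof.* Use the directed version of Theorem 1 with $L=2r+2$. Let $X_-$ and $Y_-$ be single vertices, let $X_+$ be an edge leaving the root, and let $Y_+$ be an edge entering the root.

Suppose $b_1=b_2$. Describe each vertex by the value $b_i$ of its lane and its place in the lane: its junction index, or its layer or terminal together with its position there. This description determines the multiset of descriptions of its in-neighbours, in the same way in $G(a,b)$ and $G_{j,x}(a,b)$. Each description occurs equally often in both graphs. So one-way WL does not distinguish them, and neither does $T$+WL. Thus (i) fails and (ii) holds.

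The number of directed walks with $\ell=(h+2)L+2$ edges in $G(a,b)$ is $(2N)^h\sum_i(N+a_i)(N+b_i)$. For $G(\varepsilon,\pm\varepsilon)$ this equals $(2N)^hs(N^2\pm1)$. The colour of a vertex after $\ell$ iterations determines how many such walks end there. Hence one-way WL distinguishes the pair in (ii).

For the converse we use the usual unrolling. The vertices of $T_t(G)$ are the walks $v_0\leftarrow\dots\leftarrow v_p$ with $p\le t$, labelled by $p$ and the label of $v_p$. Each walk is adjacent to its extensions by one vertex. This transformation is $(t+1,0)$-local and gives one rooted tree for each vertex of $G$. By induction on $t$, two such trees are isomorphic exactly when the corresponding vertices have the same colour after $t$ iterations. The claim follows because WL distinguishes all non-isomorphic labelled forests. □

So no local transformation matches one-way WL exactly. At a fixed radius, the least width that matches $t$ iterations is $\Theta(t)$, and unrolling attains it up to a constant factor.

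Running a higher-order test on the output does not help, as we show in Appendix C.

**Corollary 1.** *For every $k'$, no local transformation followed by δ-$k'$-WL is equally expressive as one-way WL, or as DSS-WL with a policy $\pi_k$, $k\ge5$.*

## 7 Conclusion

We have determined whether the three algorithms studied in [9] can be simulated exactly by local transformations. For δ-k-WL and for CWL with bounded rings they can. For DSS-WL there is a simple policy for which every local transformation either loses a distinction or adds one. The same holds for one-way message passing on directed graphs.

These results concern which graphs a model class can distinguish. A particular GNN may still learn to ignore the returning messages. Our proof also needs the output to be undirected and the set of tags to be fixed. We leave open whether polynomially many tags allow exact simulation, and whether the obstacle extends to node-marking subgraph GNNs with one-way aggregation, such as the class PSWL of [19].

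## A Proof for Reciprocity

We first describe WL by numerical functions and express these as polynomials on lane graphs. We then show that a derivative of the polynomials vanishes and deduce Theorem 1.

### A.1 Terms

A *term* is an expression that defines a real function on the vertices of a graph. The terms of depth $0$ are the constant $1$ and the indicators of vertex labels. If $f,g$ are terms of depth at most $i$, then the product $fg$ and

$$(Mg)(v)=\sum_{v'\in\mathcal N(v)}g(v')$$

are terms of depth at most $i+1$. With edge labels there is one operator $M$ per label, and every statement below about $M$ and adjacency is meant for each label separately. We write $g[H]=\sum_{v\in V(H)}g(v)$.

**Lemma 1.** *Let $H,H'$ be undirected graphs.*

*(a) If WL does not distinguish them, each term takes the same set of values on $H$ as on $H'$.*

*(b) Suppose that the vertices of $H\sqcup H'$ can be split into at most $K$ classes on which all terms are constant. If $g[H]=g[H']$ for all terms of depth at most $K$, then WL does not distinguish $H$ and $H'$.*

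*Proof.* By induction, every term is a function of the stable colour. This gives (a).

For (b), let $A_i$ be the linear span of the terms of depth at most $i$, as functions on $H\sqcup H'$. The space $A_{i+1}$ is spanned by $A_i$, products of two elements of $A_i$, and $MA_i$. So the chain is constant once two consecutive spaces agree. All dimensions are at most $K$, and therefore $A_K$ contains every term.

Thus $A_K$ is an algebra of functions on a finite set that contains the constants. It consists of all functions constant on the parts of some partition. This partition is stable, because $A_K$ contains the label indicators and is closed under $M$. The indicator of each part lies in $A_K$, so each part has equally many vertices in $H$ and $H'$. The WL colour classes are unions of parts. □

On $T(G)$ we regard a term as a function on the addresses that name vertices. Let $w(z)$ be the reciprocal of the number of names of the vertex named by $z$. Then

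$$(Mg)(z)=\sum_{z'\text{ names a neighbour of }z}w(z')\,g(z'). \tag{1}$$

An isomorphism between input graphs preserves views. By (1) and induction, it preserves the values of all terms.

### A.2 Constants and Types

A *piece* consists of the inner vertices of one wire, together with its terminal if it has one. The *sort* of a piece specifies its junctions and its kind of terminal. Pieces of one sort are copies of each other, so we can speak of the *position* of a vertex in its piece.

Each of the graphs $G(\varepsilon,\pm\varepsilon)$ has two kinds of lanes. Automorphisms can permute the lanes of one kind and the pieces of one sort. The orbit of an address is therefore determined by:

- its tag and length;
- for each entry, the kind of its lane, and its junction index or its layer or terminal and position;
- which entries share a lane, and which share a piece.

Hence the two graphs together have at most $K$ orbits of addresses, for some $K\ge1$ **independent of $s$ and $N$**. We set

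$$d=D\,2^K,\qquad s=d^2+2 .$$

Both numbers are even.

It is convenient to allow mixing in all layers at once. For $m\in\{0,\dots,2N\}^h$, let $G(a,b;m)$ be mixed by the amount $m_j$ in layer $j$. A wire between different lanes is *crossing*.

The *type* of an address, or of a pair of addresses, records the tags and lengths and which entries share a piece. For each entry it also records the junction that the entry equals, or else its sort and position. The number $Q$ of types of addresses does not depend on $N$. We fix

$$N\ge\max\{2sd,\ D(Q+1)\}.$$

In particular $N\ge4D$, so every type of an address or a pair occurs when $m=(N,\dots,N)$.

**Lemma 2.** *All graphs $G(a,b;m)$ with admissible $(a,b)$ have the same census. Across these graphs, the type of an address or a pair determines its view.*

*Proof.* Keep all junctions and all pieces that contain an entry. Of every other wire, keep only the first $r$ edges at each end that is a junction. Since $L\ge2r+2$, these stubs do not reach a terminal, and two stubs of one wire are disjoint and non-adjacent. We obtain an induced subgraph that contains all vertices within distance $r$ of the entries. Each junction has $2N$ wires on either side, so the type determines the number of stubs on either side. It therefore determines this subgraph with its marked entries, and hence the view.

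The same description shows that the ball around a vertex depends only on its junction index, or on its layer or terminal and its position. Every layer has $2Ns$ wires. By admissibility, each terminal has $Ns$ copies. So the census is fixed. □

By Definition 1, whether an address names a vertex now depends only on its type $\tau$. So do the label of that vertex and the weight $w_\tau=w(z)$. Adjacency depends only on the type of a pair. From now on, $\tau$ ranges over types that name vertices, and $\omega$ ranges over types of pairs that name adjacent vertices. We write $\omega_1,\omega_2$ for the types of the two addresses in $\omega$.

Let $\mu_\kappa$ be the number of pieces of sort $\kappa$. It is one of $N\pm a_i$, $N\pm b_i$, $2N$, $2N-m_j$, and $m_j$. Let $|\tau|_\kappa$ be the number of pieces of sort $\kappa$ that $\tau$ *touches*, that is, that contain an entry. Write $(\mu)_p=\mu(\mu-1)\cdots(\mu-p+1)$. The number of addresses of type $\tau$ is

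$$\nu_\tau=\prod_\kappa(\mu_\kappa)_{|\tau|_\kappa},$$

and $\nu_\omega$ is defined in the same way. Each address of type $\omega_1$ is the first member of exactly

$$c_\omega=\prod_\kappa\big(\mu_\kappa-|\omega_1|_\kappa\big)_{|\omega|_\kappa-|\omega_1|_\kappa}$$

pairs of type $\omega$. As polynomials in $(a,b,m)$, both $\nu_\tau$ and $c_\omega$ have degree at most $D$, and $\nu_\omega=\nu_{\omega_1}c_\omega$.

For each term $g$ we define polynomials $g_\tau(a,b,m)$. At depth $0$, $g_\tau$ is the constant value of $g$ on type $\tau$. Further,

$$(fg)_\tau=f_\tau g_\tau,\qquad (Mg)_\tau=\sum_{\omega:\ \omega_1=\tau}c_\omega\,w_{\omega_2}\,g_{\omega_2}. \tag{2}$$

By (1) and induction, whenever $\tau$ occurs in $G(a,b;m)$, the number $g_\tau(a,b,m)$ is the value of $g$ at every address of that type.

A type is *straight* if it touches no crossing wire. If $m=0$ and $\tau$ is straight, only straight $\omega$ contribute to (2). Define

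$$P_g(a,b)=\sum_{\tau\text{ straight}}w_\tau\,\nu_\tau(a,b,0)\,g_\tau(a,b,0).$$

For admissible $(a,b)$ we have $P_g(a,b)=g[T(G(a,b))]$. Permuting the lanes permutes the straight types and preserves their views. So the polynomial $P_g$ is invariant under simultaneous permutations of $a$ and $b$. A term of depth at most $K$ contains fewer than $2^K$ operators $M$, and for such a term $\deg P_g\le d$.

### A.3 The Derivative Vanishes

In this subsection we assume that alternative (i) of Theorem 1 fails. We fix an admissible $(a,b)$ with $b_1=b_2$.

**Lemma 3.** *Let $m_j=x$ and let all other entries of $m$ be zero. If $\tau$ touches no crossing wire outside layer $j$, then $g_\tau(a,b,m)$ is independent of $x$ for every term $g$.*

*Proof.* We use induction on $g$, for all such $\tau$ at once.

*Base case:* At depth $0$ the polynomial is constant.

*Induction step:* Products are immediate. Consider $(Mg)_\tau$. If $\omega$ touches a crossing wire outside layer $j$ and $\omega_1=\tau$, then $c_\omega=0$. For all other $\omega$ in (2), the factor $g_{\omega_2}$ is independent of $x$ by induction. So $(Mg)_\tau$ has degree at most $D$ in $x$.

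For each integer $x$ with $D\le x\le2N-D$, the type $\tau$ occurs in $G_{j,x}(a,b)$. Since (i) fails, Lemma 1(a) shows that $(Mg)_\tau$ is then one of the values of $Mg$ on $T(G(a,b))$. There are at most $Q$ such values. A non-constant polynomial of degree at most $D$ attains them at no more than $DQ$ points. As $2N-2D+1>DQ$, the polynomial is constant. □

For the rest of this subsection, all types are straight and all polynomials are taken at $m=0$. Suppose a type touches no wire of layer $j$. Let $\rho_j$ exchange lanes 1 and 2 for all its entries on the $Y$-side of that layer. The result is again straight.

**Lemma 4.** *The map $\rho_j$ preserves the views of types of addresses and of pairs. Moreover, $g_{\rho_j\tau}(a,b,0)=g_\tau(a,b,0)$ for every term $g$ and every $\tau$ that touches no wire of layer $j$.*

*Proof.* Because $b_1=b_2$, exchanging the two lanes on the $Y$-side of layer $j$ gives an isomorphism from $G_{j,2N}(a,b)$ to $G(a,b)$. Every straight type that avoids layer $j$ occurs in the first graph, and the isomorphism maps it to its image under $\rho_j$. So views are preserved, and the value of $g$ on $\tau$ in $G_{j,2N}(a,b)$ equals $g_{\rho_j\tau}(a,b,0)$. By Lemma 3, this value also equals $g_\tau(a,b,0)$. □

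**Lemma 5.** *For every term $g$, we have $(\partial_{b_1}-\partial_{b_2})P_g(a,b)=0$.*

*Proof.* Replace $(b_1,b_2)$ by $(b_1+y,b_2-y)$ for a real variable $y$. Put $n_\tau=w_\tau\nu_\tau$ and $e_\omega=w_{\omega_1}w_{\omega_2}\nu_\omega$. By (2), we have the polynomial identity

$$n_\tau\,(Mg)_\tau=\sum_{\omega:\ \omega_1=\tau}e_\omega\,g_{\omega_2}. \tag{3}$$

A dot denotes the derivative at $y=0$. In formulas with dots, all other factors are evaluated at $y=0$. We first show that for all terms $f,g$,

$$\sum_\tau\dot n_\tau f_\tau=0\qquad\text{and}\qquad\sum_\omega\dot e_\omega f_{\omega_1}g_{\omega_2}=0. \tag{4}$$

A pair has at most $2D<h$ entries, so there is a first layer $j$ that $\omega$ does not touch. Let $\omega^*=\rho_j\omega$. It touches the same layers as $\omega$, so $\omega\mapsto\omega^*$ is an involution. By Lemma 4, it preserves adjacency, the weights, and the values $f_{\omega_1}$ and $g_{\omega_2}$ at $y=0$. The only multiplicities that depend on $y$ belong to the $Y$-pieces of lanes 1 and 2, and the involution exchanges these. Since $b_1=b_2$, we get $e_{\omega^*}(y)=e_\omega(-y)$, and so $\dot e_{\omega^*}=-\dot e_\omega$. The second sum in (4) thus equals its own negative. The same argument for single addresses handles the first sum.

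Next we prove by induction on $g$ that

$$\sum_\tau n_\tau f_\tau\,\dot g_\tau=0\qquad\text{for every term }f. \tag{5}$$

*Base case:* At depth $0$ we have $\dot g_\tau=0$.

*Induction step:* For a product $gg'$, the product rule splits the sum into (5) for $g$ with the term $fg'$, and (5) for $g'$ with the term $fg$.

For $g'=Mg$, differentiate (3), multiply by $f_\tau$, and sum over $\tau$:

$$\sum_\tau\dot n_\tau(fg')_\tau+\sum_\tau n_\tau f_\tau\,\dot g'_\tau=\sum_\omega\dot e_\omega f_{\omega_1}g_{\omega_2}+\sum_\omega e_\omega f_{\omega_1}\dot g_{\omega_2}.$$

The first sum on each side vanishes by (4). Since the output of $T$ is undirected, reversing a pair preserves adjacency, and it also preserves $e_\omega$. By (3), the last sum therefore equals $\sum_\tau n_\tau(Mf)_\tau\,\dot g_\tau$. This vanishes by the induction hypothesis applied with the term $Mf$, which proves (5).

Finally, $\dot P_g=\sum_\tau\dot n_\tau g_\tau+\sum_\tau n_\tau\dot g_\tau=0$, by (4) and by (5) with $f=1$. □

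### A.4 From the Derivative to the Pairing

We use the classical fact that the real polynomials invariant under simultaneous permutations of $a$ and $b$ are generated by the power sums $p_{\alpha\beta}=\sum_i a_i^\alpha b_i^\beta$ (see [16]). By homogeneity, an invariant of degree at most $d$ is a polynomial in the power sums with $1\le\alpha+\beta\le d$.

**Lemma 6.** *Let $d\ge2$ be even and $s=d^2+2$. Let $P(a,b)$ be such an invariant of degree at most $d$. Suppose that $(\partial_{b_1}-\partial_{b_2})P$ vanishes on*

$$U=\Big\{(a,b)\in\mathbb R^{2s}\ \Big|\ \sum_i a_i=\sum_i b_i=0,\ b_1=b_2\Big\}.$$

*Then $P(\varepsilon,\varepsilon)=P(\varepsilon,-\varepsilon)$.*

*Proof.* Write $P=\Phi(p)$ with $p=(p_{\alpha\beta})_{1\le\alpha+\beta\le d}$, and let $\Phi_{\alpha\beta}$ denote the partial derivatives of $\Phi$. Where $b_1=b_2=z$, the chain rule gives

$$(\partial_{b_1}-\partial_{b_2})P=\sum_{\alpha,\beta\ge1}\beta\,(a_1^\alpha-a_2^\alpha)\,z^{\beta-1}\,\Phi_{\alpha\beta}(p). \tag{6}$$

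We show that $a_1,a_2,z$ and the power sums can be varied independently. Consider the map

$$F:\big(a_1,a_2,z,(a_i,b_i)_{i\ge3}\big)\mapsto(a_1,a_2,z,p).$$

Take the point where $a_1=a_2=z=0$ and the other $d^2$ pairs $(a_i,b_i)$ form the grid $\{\pm1,\dots,\pm d/2\}^2$. There $p_{10}=p_{01}=0$.

At this point, the differentials of the $p_{\alpha\beta}$ in the variables $(a_i,b_i)_{i\ge3}$ are linearly independent. Indeed, a dependence would give a nonzero bivariate polynomial of degree at most $d$, without constant term, whose gradient vanishes on the grid. Its partial derivatives have degree less than $d$ and vanish on a $d\times d$ grid. So they are zero, which is a contradiction.

Thus $F$ is a submersion at this point, and its image contains a neighbourhood of a point with $p_{10}=p_{01}=0$. Every image point with $p_{10}=p_{01}=0$ comes from $U$. Hence, after setting $p_{10}=p_{01}=0$, the right side of (6) vanishes on a nonempty open set of the remaining variables. It is then the zero polynomial in these variables.

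The polynomials $(a_1^\alpha-a_2^\alpha)z^{\beta-1}$ with $\alpha,\beta\ge1$ are linearly independent. So each $\Phi_{\alpha\beta}$ with $\alpha,\beta\ge1$ vanishes whenever $p_{10}=p_{01}=0$. On this subspace, $\Phi$ depends only on the sums $p_{\alpha0}$ and $p_{0\beta}$. Both $(\varepsilon,\varepsilon)$ and $(\varepsilon,-\varepsilon)$ have $p_{10}=p_{01}=0$, and they agree on these sums because $-\varepsilon$ is a permutation of $\varepsilon$. □

*Proof of Theorem 1.* Choose $K,d,s,N$ as in Appendix A.2 and assume that (i) fails. Let $g$ be a term of depth at most $K$.

The space $U$ has coordinates $a_1,\dots,a_{s-1},b_2,\dots,b_{s-1}$. If all of them lie in $\{0,\dots,d\}$, the point is admissible, since $N\ge2sd$. By Lemma 5, the polynomial $(\partial_{b_1}-\partial_{b_2})P_g$ vanishes on this grid. Its degree is at most $d$, so it vanishes on all of $U$. Lemma 6 now gives

$$g[T(G(\varepsilon,\varepsilon))]=g[T(G(\varepsilon,-\varepsilon))].$$

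All terms are constant on orbits of addresses, and the two inputs have at most $K$ orbits in total. Lemma 1(b) yields (ii). □

## B Proofs for Subgraph Bags

*Proof of Theorem 2.* Let $T$ be $(D,r)$-local. Apply Theorem 1 with $L=\max\{2r+2,k\}$ and the cones $X_\pm$. Let $Y_-$ be a single vertex and let $Y_+$ be an edge rooted at one end. A cycle that uses a wire has length at least $2L>k$. So the bag of a lane graph consists of the whole graph, the apex triangles, and the rim cycles.

First, we show that DSS-WL does not distinguish $G(a,b)$ from $G_{j,x}(a,b)$ when $b_1=b_2$. The *role* of a vertex consists of the value $b_i$ of its lane, which is also well defined on crossing wires, and the following data:

- for a junction, its index in $\{0,\dots,h\}$;
- for a vertex on a wire of a layer, the layer and the position;
- for a vertex of a $Y$-piece, the sign of the terminal and the position;
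- for a vertex of an $X$-piece, its position on the wire, or "apex", or "rim", but not the sign of the terminal.

The role of a pair $(v,S)$ is the role of $v$, together with whether $S$ is the whole graph, an apex triangle, or a rim cycle.

The junction $u_{0,i}$ is adjacent to $2N$ $X$-pieces, whatever $a_i$ is. The numbers of $Y$-pieces at $u_{h,i}$ are given by $b_i$. Inside the cones, the counts from the proof of Proposition 1 do not depend on the sign. Therefore the role of $(v,S)$ determines three multisets: the roles of its neighbours in $S$, the roles of the pairs $(v,S')$, and the roles of the neighbours of $v$ in the whole graph. It does so in the same way in both graphs.

By induction, $c^t_{v,S}$ is the same function of the role in both graphs. Mixing changes neither the cycles in the bag nor the role of any vertex. So the multisets of subgraph colours agree in every iteration.

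Second, we show that DSS-WL distinguishes $G(\varepsilon,\varepsilon)$ from $G(\varepsilon,-\varepsilon)$. Let $v$ be a rim vertex in lane $i$, and let $t\ge1$. The colour $c^{t+1}_{v,S}$ determines $C^t_v$. In this multiset, the colour from the whole graph is the only one that records three neighbours in its own subgraph. That colour refines the colour of $v$ after $t$ iterations of WL.

For large $t$, the latter determines which stable WL colours occur in the component of $v$. These colours determine $b_i$: the junctions are the vertices of degree $4N$, and among them only $u_{h,i}$ has walks of length $L$ to leaves, namely $N-b_i$ of them.

So for large $t$, the subgraph colour of a pentagon determines the value $b_i$ of its lane. Pentagons are the only subgraphs in the bag with five vertices. The number of pentagons with $b_i=1$ is $\frac s2(N+1)$ in $G(\varepsilon,\varepsilon)$ and $\frac s2(N-1)$ in $G(\varepsilon,-\varepsilon)$.

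Under alternative (i), $T$+WL distinguishes a pair that DSS-WL does not. Under alternative (ii), it misses a pair that DSS-WL distinguishes. □

Proposition 1 and Theorem 2 also hold if each cycle is padded with isolated vertices to the full vertex set, as in the implementation of [1]. We give the isolated copies roles of their own. The bags being compared have equal sizes, so the role of a vertex determines its number of isolated copies. Pentagons are then recognised by having five non-isolated vertices.

*Proof of Proposition 2.* Suppose WL does not distinguish the encodings of $G$ and $H$. Let $B(v)$ be the ball of radius $q$ around $v$. The stable colour of the copy of $v$ in $S$ determines the degree of $v$ in $S$. Through the separator, it also determines the degree of $v$ in the input graph and the number of ego-networks that contain $v$. This number is $|B(v)|$.

Let $S,S'$ be ego-networks, from either graph, whose copies share a colour. Both are connected, and the colouring restricted to them is stable. So they contain the same colours. Counting the edges between colour classes shows that their histograms are proportional.

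Let $u$ be the centre of $S$, and let $u'$ have the same colour in $S'$. Every walk of length less than $q$ from $u$ in $S$ ends at a vertex whose degree in $S$ equals its degree in the input. The colour transfers this property to $u'$ in $S'$. Hence $B(u')\subseteq V(S')$, and

$$|V(S)|=|B(u)|=|B(u')|\le|V(S')|.$$

By symmetry the sizes are equal, and so are the histograms.

Any two ego-networks thus have equal or disjoint histograms. The total histogram therefore determines the multiset of their histograms, which is then the same for $G$ and $H$. By [9, Appendix B], the stable colour of a copy determines all its DSS-WL colours. So DSS-WL does not distinguish $G$ and $H$. □

## C Exact Transformations and Higher-Order Tests

**CWL.** Take one vertex per cell, labelled by its dimension, and join each cell to the cells on its boundary. A stable WL colour in this graph determines the colours of the boundary, of the co-boundary, and of the boundaries of the co-boundary cells. So the colouring is stable for CWL.

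Conversely, a stable CWL colour determines the dimension and the boundary colours. As in [2], it also determines the co-boundary colours: each co-boundary cell contributes to the upper messages a positive number of times, and that number is determined by its colour. Hence both algorithms compute the same partition. For the lifting by rings of length at most $k$, this transformation is $(k,0)$-local.

**δ-k-WL.** Let $\Delta_k$ be the version of the δ-k graph transformation with edge features [9, Appendix C]. Its vertices are the $k$-tuples, labelled by their isomorphism types. Two tuples that differ exactly in coordinate $j$ are joined by an edge, which records $j$ and whether the differing entries are adjacent. One WL iteration on $\Delta_k(H)$ is one δ-k-WL iteration on $H$, apart from a redundant message from each tuple to itself. So the two are equally expressive.

*Proof of Corollary 1.* Let $T$ be $(D,r)$-local. Name a $k'$-tuple of vertices of $T(G)$ by concatenating names of its members, with their tags and lengths as the new tag. The view of a concatenation, or of a pair of concatenations, determines the views of all its parts and pairs of parts. So it determines labels, equality, and adjacency in $\Delta_{k'}(T(G))$. The number of names of a tuple is the product of the numbers of names of its members. Thus $\Delta_{k'}\circ T$ is $(k'D,r)$-local, and Theorems 2 and 3 apply to it. □
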